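# Limits of Static and Dynamic Pricing in a Ride-Hailing Zone with En-Route Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A ride-hailing platform can charge a rider according to how far away the nearest idle car is. Kleywegt and Shao (2021) showed that the fluid-optimal prices of this kind can be computed by convex optimization, and found that they work well as static prices in simulations. We study how close any pricing policy can come to their fluid value in long-run average revenue.

We take their logit model with one zone, a scarce fleet of $N$ cars, constant speed, fine distance classes, and a large fleet density $\rho$. The outcome depends on an explicit elasticity $\chi$. If $\chi>1$, the fluid prices lose $\Theta(\rho^{1/3})$, and no static prices achieve a smaller order. If $\chi<1$, the fluid prices lose a constant fraction of revenue, however large $N$ and $\rho$ are. In that case, at fixed density and with fixed classes, no static prices are asymptotically optimal as $N\to\infty$. The best static prices always lose $O(N\rho^{-2/3})$, and this is tight on an explicit open set of parameters. The best state-dependent prices lose $(C_*+o(1))\rho^{1/6}$, with an explicit constant $C_*$.

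## 1 Introduction

Prices in a ride-hailing system affect future supply as well as current demand. An accepted ride removes an idle car, which lengthens later pickups, which in turn keeps other cars busy for longer.

Kleywegt and Shao (2021) built this effect into a Markov decision process (MDP) in which prices may depend on en-route time. They solved an associated fluid problem through a conic program. Both policies that they propose charge the resulting prices in every state, and both are evaluated by simulation. This leaves three questions:

1. How much revenue do the fluid prices lose relative to the fluid value?
2. How much of that loss can other static prices recover?
3. How much loss remains under the best state-dependent prices?

We address these questions for a single zone. With one zone there is no repositioning, so their two policies coincide.

### 1.1 Feedback between En-Route Time and Idle Cars

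We begin with an informal calculation. Let the mean trip time be $1$, and suppose that an offer with en-route time $s$ is accepted with probability $p(s)$. The offer then consumes $(1+s)p(s)$ units of car time on average. For small $s$ this is about
$$
p(0)\big(1+(1-\chi)s\big),\qquad \chi=-p'(0)/p(0).
$$

If $\chi>1$, a shortage of idle cars reduces the load on the fleet and corrects itself. If $\chi<1$, a shortage increases the load. A deep enough shortage then sustains itself, which is the "wild goose chase" of Castillo et al. (2025).

The fluid problem selects the most profitable equilibrium, but the stochastic system need not stay there. In a dense market, the fluid optimum keeps only a small fraction of the fleet idle. A fluctuation that exhausts this reserve starts a chase. Ending the chase takes a fluctuation involving a constant fraction of the fleet, which is much less likely. One should therefore expect the chase to dominate in the long run whenever $\chi<1$. We prove that it does.

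### 1.2 Bounds on the Loss of Revenue

Let $N$ be the number of cars and $\rho$ the number of cars per unit area. The *loss* of a policy is the fluid value minus its long-run revenue rate. The fluid value is of order $N$.

We assume logit demand, constant speed, at least $\rho$ equally spaced distance classes, and a fleet that is scarce in the sense of (2) below. Our bounds hold for all sufficiently large $\rho$, uniformly over areas of at least $1$. They therefore cover two scalings:

| Loss as $N\to\infty$ | Fixed area | Fixed large density, fixed classes |
|---|---|---|
| Fluid prices, $\chi>1$ | $\Theta(N^{1/3})$ | $\Theta(1)$ |
| Best static prices, $\chi>1$ | $\Theta(N^{1/3})$ | $\Theta(1)$ |
| Fluid prices, $\chi<1$ | $\Theta(N)$ | $\Theta(N)$ |
| Best static prices, $\chi<1$ | $\Theta(N^{1/3})$ | $\Theta(N)$ |
| Best state-dependent prices | $\Theta(N^{1/6})$ | $\Theta(1)$ |

The last column is the scaling of Kleywegt and Shao, in which the fluid problem does not change with $N$. It shows that the fluid value is asymptotically attainable, and that for $\chi<1$ no static prices attain it.

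The results concern long-run averages. We do not estimate how long a system started at the fluid optimum takes to leave it. We also do not treat networks of zones, or the fluid prices at the boundary $\chi=1$.

### 1.3 Related Literature

<u>*Wild Goose Chases:*</u> Inefficient equilibria with long pickups were identified by Arnott (1996), and studied in deterministic models by Castillo et al. (2025) and Xu et al. (2020). The latter two papers propose surge pricing and limits on the dispatch radius as remedies.

Besbes et al. (2022) analyze a queue whose service rate depends on the pickup distance. They find multiple equilibria and show that safety capacity scales as the $2/3$ power of the load. The same exponent appears in our fluid solution. Xu and Yan (2025) derive structural results for dispatching and pricing in a related queue.

The existence of a bad equilibrium is thus well known. We show when it captures the stationary distribution under *optimized, distance-dependent* prices, and we bound the cost of avoiding it. In our model each car keeps the en-route class that it had at dispatch, so the chain is not a birth–death process.

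<u>*Static and Dynamic Pricing:*</u> Without en-route time, static policies are asymptotically optimal in vehicle networks (Braverman et al. 2019, Banerjee et al. 2022, Benjaafar and Shen 2023). The strongest guarantee we know is due to Elmachtoub and Shi (2026). In one zone, it gives static prices at least a fraction $N/(N+\sqrt N)$ of the optimal revenue. Theorem 4.2 shows that no guarantee tending to one with $N$ holds in the model with en-route time.

For a single-server queue of scale $n$, Kim and Randhawa (2018) show that dynamic prices reduce the loss from order $n^{1/2}$ to order $n^{1/3}$; see also Qu and Varma (2026). Our exponents differ because en-route time makes revenue a smooth, strictly concave function of the number of idle cars.

<u>*Metastability and Test Functions:*</u> Multiple stable points in loss networks were studied by Gibbens et al. (1990) and Antunes et al. (2008). Weber and Weiss (1990) showed that a policy derived from a relaxation can fail when its fixed point does not attract the fluid dynamics.

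Our proofs use stationary generator identities (Glynn and Zeevi 2008), perturbed test functions (Kushner 1984), and the completion of squares from linear–quadratic control. The test functions themselves are constructed for this model.

## 2 Model

In this section, we specialize the MDP of Kleywegt and Shao to one zone, with zero operating costs.

<u>*Primitives:*</u> There are $N$ cars, and requests arrive as a Poisson process with rate $N\lambda$. Trip times are exponential with mean $1$.

Distance is measured in travel time. Fix a dispatch radius $R>0$ and let $\delta_k=kR/K$ for $0\le k\le K$. When $a$ cars are idle, a request belongs to class $k\in\{1,\dots,K\}$ with probability
$$
q_k(a)=e^{-a\delta_{k-1}^2/\sigma}-e^{-a\delta_k^2/\sigma}. \tag{1}
$$
With the remaining probability it is lost. Here $\sigma$ is the area of the zone, with the constant of the distance metric absorbed into it. The en-route time of class $k$ is exponential with mean $\delta_k$.

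For a vector $g$, write $\langle g\rangle_a=\sum_k q_k(a)g_k$. Operations on vectors are componentwise.

A class $k$ rider who is offered price $x$ accepts with odds $\exp(\alpha-\beta\kappa\delta_k-\beta x)$, where $\beta,\kappa>0$. We use the acceptance probability $p_k$ as the decision variable. The expected revenue of the offer is $r(p_k)-\kappa\delta_kp_k$, where
$$
r(p)=\frac p\beta\Big(\alpha-\ln\frac p{1-p}\Big),\qquad r''(p)=-\frac1{\beta p(1-p)^2}.
$$

We assume that the fleet is *scarce*:
$$
p_0:=1/\lambda<1,\qquad \eta_0:=r'(p_0)>0. \tag{2}
$$
That is, the fleet constraint would bind even if pickups took no time.

<u>*States and Policies:*</u> The state consists of the number $A$ of idle cars, the numbers $D_k$ of en-route cars in each class, and the number $F$ of cars on a trip. With $D=\sum_kD_k$, we have $A+D+F=N$. The events are:

1. a class $k$ dispatch, at rate $\Lambda_k=N\lambda q_k(A)p_k$;
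2. a class $k$ pickup, at rate $D_k/\delta_k$;
3. a drop-off, at rate $F$.

A (stationary) *policy* assigns a vector $p\in[0,1)^K$ to each state. It is *static* if this vector is the same in all states.

The state with all cars idle can be reached from every state, so each policy has a unique stationary distribution. The symbols $\mathbb P$ and $\mathbb E$ refer to that distribution. The revenue rate of the policy is $N\lambda\,\mathbb E\langle r(p)-\kappa\delta p\rangle_A$. This rate is continuous in the policy, so allowing $p_k=0$, with $r(0)=0$, changes none of the optimal values below.

<u>*Scaling:*</u> The primitives $(\lambda,\alpha,\beta,\kappa,R)$ are fixed and satisfy (2). The size parameters $(N,\sigma,K)$ are arbitrary subject to
$$
\sigma\ge1,\qquad K\ge\rho:=N/\sigma. \tag{3}
$$
Let $\varepsilon=\rho^{-1/3}$, so that $N\varepsilon^3=\sigma\ge 1$.

**Every result assumes (2), (3), and that $\rho$ exceeds a threshold depending only on the primitives.** The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on the primitives unless stated otherwise. They may change from line to line. The notation $o(1)$ refers to any sequence of instances with $\rho\to\infty$.

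**Remark 2.1.** Equation (1) treats idle cars as a fresh spatial Poisson process at each request. We adopt it from Kleywegt and Shao as part of the model. We make no claim about systems that track the location of each car.

## 3 Fluid-based Optimization Problem

In this section, we describe the fluid solution and give an exact formula for the loss. Define
$$
b(a,p)=N-a-N\lambda\langle(1+\delta)p\rangle_a .
$$
For one zone, problem $\mathsf{FP}_1$ of Kleywegt and Shao, multiplied by $N$, is
$$
V=\max_{a\ge0,\;p}\ \big\{N\lambda\langle r(p)-\kappa\delta p\rangle_a\ :\ b(a,p)=0\big\}. \tag{FP}
$$
Written in terms of $a/N$, this problem depends on the size parameters only through $\rho$ and $K$. Let $\ell$ denote $V$ minus the revenue rate of a policy, and let
$$
y_0=\left(\frac{\sqrt\pi\,(\kappa+\eta_0)}{4\eta_0}\right)^{2/3}.
$$

**Theorem 3.1.** *Problem (FP) has a unique optimal solution $(a^*,p^*)$. For some $\eta=\eta_0+O(\varepsilon)$,*
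$$
a^*=(y_0+O(\varepsilon))N\varepsilon,\qquad r'(p_k^*)=\eta+(\kappa+\eta)\delta_k .
$$
*Let $\Phi(a)=N\lambda\langle r(p^*)-p^*r'(p^*)\rangle_a-\eta a$, and define*
$$
G(a)=\Phi(a^*)-\Phi(a),\qquad B_k(p)=r(p_k^*)+r'(p_k^*)(p_k-p_k^*)-r(p_k).
$$
*Both are nonnegative, and every policy satisfies*
$$
\ell=\mathbb E\,G(A)+N\lambda\,\mathbb E\langle B(p)\rangle_A. \tag{4}
$$

The first term in (4) is the cost of having the wrong number of idle cars. The second is the cost of departing from the fluid prices. In particular, $V$ bounds the revenue of every policy. All proofs are in Appendix A.

## 4 Static Policies

<u>*The Fluid Prices:*</u> The elasticity of Section 1.1, evaluated at the fluid prices in the limit of high density, is
$$
\chi=\beta(\kappa+\eta_0)(1-p_0)^2 .
$$

**Theorem 4.1.**

*(i) If $\chi>1$, then the static policy $p^*$ has $\ell\le C\rho^{1/3}$.*

*(ii) If $\chi<1$, then there is $c>0$ such that every static policy with $\max_k|p_k-p_k^*|\le c$ satisfies*
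$$
\mathbb P(D\ge cN)\ge1-e^{-cN}\qquad\text{and}\qquad \ell\ge cN .
$$

The fluid solution has only $O(N\rho^{-1/3})$ cars en route. In case (ii), the stochastic system has a constant fraction of its fleet en route almost all the time. This persists in a fixed neighborhood of $p^*$, so a vanishing safety margin on the prices does not help.

<u>*The Best Static Prices:*</u> Let $\ell_{\rm st}$ be the infimum of the loss over all static policies, and let
$$
J=\frac{(1-\chi)\,\eta_0}{\kappa+\eta_0}.
$$

**Theorem 4.2.**

*(i) For every value of $\chi$, we have $c\rho^{1/3}\le\ell_{\rm st}\le CN\rho^{-2/3}$.*

*(ii) If $\chi<1$, then $\ell_{\rm st}\ge c(\rho,K)\,N$, where $c(\rho,K)>0$ does not depend on $N$.*

*(iii) If $J>(3+2\sqrt2)/8\approx0.729$, then $\ell_{\rm st}\ge cN\rho^{-2/3}$.*

The upper bound in (i) is achieved by $p_k=\bar p\,(1+\delta_k)^{-2}$, with $\bar p$ chosen so that $b(a^*,p)=0$. Under this schedule, more distant offers consume less car time. The lower bounds allow $p_k=0$, so they also cover every static choice of a smaller dispatch radius.

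**Remark 4.1.** Since $N\rho^{-2/3}=\sigma\rho^{1/3}$, the order of $\ell_{\rm st}$ is determined when $\sigma$ is bounded, when $\chi>1$, and under the condition in (iii). In the other cases we do not determine its exact dependence on $\rho$.

## 5 A State-dependent Pricing Policy

In this section, we find the smallest loss of any policy, including its leading constant. Define
$$
C_*=\sqrt{\frac{3\eta_0}{2\beta(1-p_0)^2y_0}},\qquad \ell_*=C_*\rho^{1/6},\qquad \theta_*=\beta(1-p_0)^2\ell_* .
$$

Fix $\zeta\in(0,1/4)$, and consider the policy
$$
p_k=\begin{cases}0,& A\le(1-\zeta)a^*,\\[2pt] p_k^*+\dfrac{\theta_*\min\{A-a^*,\,a^*\}}{N\lambda},&\text{otherwise.}\end{cases} \tag{5}
$$
The policy observes only the number of idle cars. Its linear term damps small fluctuations, and its cutoff prevents a chase. The linear term is $O(\rho^{-1/6})$, so (5) defines valid probabilities for large $\rho$.

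**Theorem 5.1.** *As $\rho\to\infty$, uniformly subject to (3), the infimum of the loss over all policies is $(C_*+o(1))\rho^{1/6}$. For fixed $\zeta$, policy (5) has loss at most $\big((1-\zeta)^{-5/2}+o(1)\big)C_*\rho^{1/6}$.*

**Remark 5.1.** The exponent has a simple informal explanation. Pulling $A$ toward $a^*$ at rate $\theta$ gives it variance about $N/\theta$. The two terms of (4) are then of orders $\rho^{1/3}/\theta$ and $\theta$, which balance at $\theta\asymp\rho^{1/6}$. The lower bound shows that observing the en-route cars as well does not improve the constant.

## 6 Numerical Examples

Both sides of the threshold occur for the rider utilities described by Kleywegt and Shao. Their riders have a base value of 10, a value of 20 per hour on a trip, a cost of 10 per hour of pickup, and a Gumbel scale of 5. For trips of fifteen minutes, this gives $\alpha=3$, $\beta=1/5$ and $\kappa=5/2$.

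Then $\lambda=2$ gives $\chi=3/8$, while $\lambda=4$ gives $\chi\approx1.84$. Both satisfy (2). Here it is the market with *lower* demand in which the fluid prices fail at high density. This does not contradict their simulations, which use five zones, at most 200 cars, and a finite horizon.

For Theorem 4.2(iii), take $\lambda=2$, $\alpha=5/2$, $\beta=1$ and $\kappa=1/20$. Then $\eta_0=1/2$, $\chi=0.1375$ and $J\approx0.784$.

## A Proofs

### A.1 Preliminaries

Let $m=\sqrt\pi/2$ and $t=t(a)=\min\{1,\sqrt{\sigma/a}\}$, with $t(0)=1$. By (3), $t^2\ge1/K$ for $a\le N$. We identify a function $g$ on $[0,R]$ with the vector $(g(\delta_k))_k$.

We first collect the properties of the pickup distribution that we need.

**Lemma A.1.** *In (a) and (b), let $g$ be a function with $C^2$ norm at most $C$.*

*(a) For $\sigma<a\le N$, we have $\langle g\rangle_a=g(0)+g'(0)mt+e(a)$, where $|e^{(j)}(a)|\le Ct^2a^{-j}$ for $j=0,1,2$. In particular, $\langle\delta\rangle_a\le Ct$ and $\langle\delta^2\rangle_a\le Ct^2$ on $[0,N]$.*

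*(b) If $g>0$ and $g'\le-c$, then $\langle g\rangle_a$ is increasing and strictly concave in $a$, and $g(0)-\langle g\rangle_a\asymp t$ on $[0,N]$.*

*(c) If $a,a'\ge a_1>0$, then $|q_k(a)-q_k(a')|\le2q_k(a_1/2)\,|a-a'|/a_1$.*

*(d) If $a/a_1$ lies in a compact set $I\subset(1/2,\infty)$, then every vector $g$ satisfies*
$$
|\langle g\rangle_a|+a\,|\partial_a\langle g\rangle_a|\le C_I\langle g^2\rangle_{a_1}^{1/2}.
$$

*Proof.* The probability $q_k(a)$ is the integral of $ae^{-az}$ over $z\in(\delta_{k-1}^2/\sigma,\delta_k^2/\sigma]$. Let $Z$ be exponential with mean $1$ and let $S=\sqrt{\sigma Z/a}$. Then $\langle g\rangle_a$ is the mean of $\tilde g(S)$, where $\tilde g=g_k$ on $(\delta_{k-1},\delta_k]$ and $\tilde g=0$ beyond $R$.

(a) The mean of $S$ is $mt$, and $\tilde g(s)-g(0)-g'(0)s=O(s^2+1/K)$ for all $s>0$. Differentiating the density once or twice in $a$ multiplies it by $(1-Z)/a$ or $(Z^2-2Z)/a^2$. The bounds on $e$ follow. The last claim is trivial for $a\le\sigma$.

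(b) Summation by parts gives $\langle g\rangle_a=\sum_k(g_k-g_{k+1})(1-e^{-a\delta_k^2/\sigma})$, with $g_{K+1}=0$. This is increasing and strictly concave. The upper bound on $g(0)-\langle g\rangle_a$ follows from (a). For the lower bound, note that $\tilde g(s)\le g(0)-c\min\{s,R\}$, and that $S>t$ with probability at least $1/e$.

(c) Integrate the bound $|\partial_a(ae^{-az})|=|1-az|e^{-az}\le e^{-a_1z/2}$.

(d) Apply the Cauchy–Schwarz inequality, using $\int_0^\infty(1+az)^2a^2a_1^{-1}e^{-(2a-a_1)z}\,dz\le C_I$. ∎

Next, let $\mathcal L$ be the generator of the chain. The state space is finite, so $\mathbb E\,\mathcal LY=0$ for every function $Y$ of the state. Define
$$
\Lambda=\sum_k\Lambda_k,\qquad M=\sum_k\delta_k\Lambda_k,\qquad W=\sum_k\delta_kD_k .
$$
Thus $W$ is the expected remaining en-route time of the fleet. For $s>0$, let $D^s$ and $W^s$ be the parts of $D$ and $W$ that come from classes with $\delta_k\le s$. Direct calculation gives
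$$
\mathcal LA=F-\Lambda,\qquad \mathcal LW=M-D,\qquad \mathcal L(A-W)=b(A,p), \tag{6}
$$
$$
\mathcal L(A-W^s)=b(A,p)+\sum_{\delta_k>s}\delta_k\Lambda_k-(D-D^s). \tag{7}
$$
The sum in (7) is at most $N\lambda\langle\delta^2\rangle_A/s\le CNt(A)^2/s$.

Let $\Gamma_Y$ be the sum, over all events, of the rate times the squared jump of $Y$. Each $Y$ used below is $\pm W$ or $-W^s$, plus a function of $A$ with bounded increments. Such a $Y$ has bounded jumps. It also has $\Gamma_Y\le CN$, because pickups contribute at most $W\le RN$.

**Lemma A.2.** *Run the chain in stationarity on the whole time axis.*

*(a) For a stationary process $f$, let $T_kf=\int_0^\infty\delta_k^{-1}e^{-u/\delta_k}f(-u)\,du$. Then $T_k$ does not increase $L^1$ or $L^2$ norms, and at time $0$,*
$$
D=\sum_k\delta_kT_k\Lambda_k+\Delta_0,\qquad W=\sum_k\delta_k^2T_k\Lambda_k+\Delta_1,\qquad \mathbb E\Delta_j^2\le C\,\mathbb ED .
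$$

*(b) For every $s>0$, $\mathbb P(D^s>2\lambda Ns)\le e^{-\lambda Ns/3}$.*

*(c) Suppose that the policy depends only on $A$, and that $N-a\le\varrho\,\Lambda(a+1)$ for all integers $a_0\le a<N$. Then $\mathbb P(A\ge a_0+n)\le\varrho^n$ for all integers $n\ge0$.*

*(d) Let $Y$ be as above. Let $\phi'=e^\Psi$, where $|\Psi'(Y)|\le C$ and $|\Psi''|\le C/N$. Then $\mathcal L\phi(Y)=e^{\Psi(Y)}\mathcal B$, with*
$$
\mathcal B=\mathcal LY+\tfrac12\Psi'(Y)\Gamma_Y+O\big(N\Psi'(Y)^2+1\big).
$$

*Proof.* (a) The claim about norms is Jensen's inequality. The process $D_k-\int(\Lambda_k-D_k/\delta_k)$ is a martingale whose quadratic variation has mean rate $2\mathbb ED_k/\delta_k$. These martingales are orthogonal, since no event changes two of the $D_k$. By variation of constants, the variables $D_k-\delta_kT_k\Lambda_k$ are orthogonal and have second moments $\mathbb ED_k$.

(b) Attach an independent unit exponential $E$ to each request, and let a class $k$ pickup last $\delta_kE$. Then $D^s$ is at most the number of requests of age less than $sE$. That number is Poisson with mean $\lambda Ns$, and the Chernoff bound applies.

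(c) Balancing the crossings between levels $a$ and $a+1$ gives
$$
\Lambda(a+1)\,\mathbb P(A=a+1)=\mathbb E[F;A=a]\le(N-a)\,\mathbb P(A=a).
$$

(d) For bounded $x$, we have $e^{\Psi(Y+x)-\Psi(Y)}=1+\Psi'(Y)x+O\big((\Psi'(Y)^2+1/N)x^2\big)$. Integrate this over each jump and sum over the events. ∎

### A.2 Proof of Theorem 3.1

For $\eta\in[\eta_0/2,2\eta_0]$ and $s\in[0,R]$, let $p^\eta(s)$ maximize $r(p)-p(\eta+(\kappa+\eta)s)$. Let $v^\eta(s)>0$ be the maximum value. These functions are smooth, and $p^\eta$ stays in a compact subset of $(0,1)$. Differentiating in $s$ gives
$$
(v^\eta)'=-(\kappa+\eta)p^\eta,\qquad (\ln p^\eta)'=-\beta(\kappa+\eta)(1-p^\eta)^2. \tag{8}
$$

By Lemma A.1, the function $\Phi_\eta(a)=N\lambda\langle v^\eta\rangle_a-\eta a$ is strictly concave. Let $H_\eta=\lambda(\kappa+\eta)p^\eta(0)m$. For $\sigma<a\le N$,
$$
\Phi_\eta'(a)=\frac{NH_\eta t}{2a}(1+O(t))-\eta,\qquad \Phi_\eta''(a)=-\frac{3NH_\eta t}{4a^2}(1+O(t)). \tag{9}
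$$
At $a=yN\varepsilon$, we have $t=\varepsilon y^{-1/2}$ and $Nt/a=y^{-3/2}$. Hence the maximizer of $\Phi_\eta$ is
$$
a^\eta=\big((H_\eta/2\eta)^{2/3}+O(\varepsilon)\big)N\varepsilon ,
$$
and it is continuous in $\eta$.

Now $b(a^\eta,p^\eta)/N=1-\lambda p^\eta(0)+O(\varepsilon)$. The function $1-\lambda p^\eta(0)$ vanishes at $\eta_0$ and has a positive derivative there. So $b(a^\eta,p^\eta)=0$ for some $\eta=\eta_0+O(\varepsilon)$. Fix this $\eta$, and set $(a^*,p^*)=(a^\eta,p^\eta)$. Then $\Phi=\Phi_\eta$, so $G\ge0$. Concavity of $r$ gives $B\ge0$.

For every $(a,p)$,
$$
N\lambda\langle r(p)-\kappa\delta p\rangle_a+\eta\,b(a,p)=\eta N+\Phi(a^*)-G(a)-N\lambda\langle B(p)\rangle_a .
$$
This shows that $(a^*,p^*)$ is the unique optimum and that $V=\eta N+\Phi(a^*)\asymp N$. By (6), $\mathbb E\,b(A,p)=0$ under every policy. Taking expectations gives (4). ∎

We next show that a small loss keeps the state near the fluid solution. Write
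$$
X=A-a^*,\qquad \Lambda_k^*=N\lambda q_k(a^*)p_k^*,\qquad F^*=\sum_k\Lambda_k^*,\qquad D^*=\sum_k\delta_k\Lambda_k^* .
$$
Then $D^*=O(N\varepsilon)$, $F^*=N-O(N\varepsilon)$, and $F-F^*=-X-(D-D^*)$. Also let $Q=3\eta_0/(4a^*)$.

**Lemma A.3.** *We have*
$$
G''(a)=2Q\,(a^*/a)^{5/2}(1+O(\varepsilon))\quad\text{on }[a^*/2,N],\qquad G(a)\asymp Nt(a)\quad\text{on }[0,a^*/2]. \tag{10}
$$
*In every state, for $j=1,2$,*
$$
G(A)\ge c\min\{X^2/a^*,|X|\},\qquad Nt(A)^j\le C\big(N\varepsilon^j+G(A)\big). \tag{11}
$$
*Every policy satisfies*
$$
N\,\mathbb E\langle(p-p^*)^2\rangle_A\le C\ell,\qquad \mathbb ED\le C(N\varepsilon+\ell), \tag{12}
$$
$$
\mathbb E|X|+\mathbb E|F-F^*|\le C\big(\sqrt{N\varepsilon(1+\ell)}+\ell\big). \tag{13}
$$

*Proof.* The formula for $G''$ follows from (9) and $\Phi'(a^*)=0$. Together with convexity, it gives the first bound in (11).

For $a\le a^*/2$, we have $G(a)=N\lambda(v^\eta(0)-\langle v^\eta\rangle_a)+O(N\varepsilon)$ and $t\ge c\varepsilon$. Lemma A.1(b) then gives $cNt-CN\varepsilon\le G\le CNt$. Since also $G\ge cN\varepsilon$ on this range, we get $G\asymp Nt$. The second bound in (11) follows, because $t\le C\varepsilon$ for $a\ge a^*/2$.

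Since $r''\le-c$, we have $B_k\ge c(p_k-p_k^*)^2$. Also $\mathbb ED=\mathbb EM\le CN\,\mathbb Et(A)$. With (4) and (11), these give (12).

By (11), $\mathbb E|X|\le C(\sqrt{a^*\ell}+\ell)$. By Lemma A.2(a),
$$
\mathbb E|D-D^*|\le N\lambda\,\mathbb E\langle\delta|p-p^*|\rangle_A+N\lambda\,\mathbb E\sum_k\delta_k|q_k(A)-q_k(a^*)|+C\sqrt{\mathbb ED}.
$$
The first term is at most $C\sqrt{(N\varepsilon^2+\ell)\ell}$, by Cauchy–Schwarz, (11) and (12). In the second term, $N\sum_k\delta_k|q_k(A)-q_k(a^*)|$ is at most $C|X|$ when $A\ge a^*/2$, by Lemma A.1(c). Otherwise it is at most $CNt(A)\le CG(A)$. The third term is bounded by (12). Adding these bounds gives (13). ∎

### A.3 Proof of Theorem 4.1

For a static policy, write $b(a)=b(a,p)$. We first treat schedules under which distant offers consume less car time.

**Lemma A.4.** *Consider a static policy $p_k=w(\delta_k)/(1+\delta_k)$. Suppose that $w>0$, $w'\le-c$, the $C^2$ norm of $w$ is at most $C$, and $b(a^*)=0$. Then $\mathbb EG(A)\le C/\varepsilon$.*

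*Proof.* By Lemma A.1, $b'\le-1$ everywhere and $|b'|\le C$ on $[a^*/2,N]$. For $a\le a^*/2$, we have both $b\ge a^*/2$ and $b=N\lambda(w(0)-\langle w\rangle_a)+O(N\varepsilon)$. Hence $b\ge cNt$ there.

Let $\Xi=\mathbb E[-Xb(A)]$ and $\mathcal E=\{A<a^*/2\}$. The bounds above give
$$
\mathbb EX^2\le\Xi,\qquad N\,\mathbb E[t(A);\mathcal E]\le C\,\Xi/a^* .
$$
By (10), $\mathbb EG(A)\le C\Xi/a^*$. It therefore suffices to prove $\Xi\le CN$.

*Step 1: the upper tail.* Fix $\zeta>0$. Let $s=\varepsilon^{3/4}$ and $H=(X-W^s-\zeta a^*)_+$. When $H>0$, equation (7) gives
$$
\mathcal L(A-W^s)\le-X+CN\varepsilon^{5/4}\le-H .
$$
Taylor's formula then gives $\mathcal LH^{2n}\le-2nH^{2n}+CN(1+H)^{2n-2}$ for $n=1,2,3$. Taking expectations in turn yields $\mathbb EH^6\le CN^3$.

Since $N\varepsilon^2\ge N^{1/3}$, Markov's inequality gives $\mathbb P(H>\zeta a^*)\le C_\zeta/N$. By Lemma A.2(b), $W^s\le2\lambda Ns^2\le\zeta a^*$ except with probability at most $e^{-cN^{3/4}}$. Therefore
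$$
\mathbb P(X>3\zeta a^*)\le C_\zeta/N. \tag{14}
$$

*Step 2: the second moment.* Let $W^*=\sum_k\delta_k^2\Lambda_k^*=O(N\varepsilon^2)$. Applying $\mathbb E\mathcal L=0$ to $(X-W+W^*)^2$ and using (6) gives
$$
\Xi\le CN-\mathbb E[(W-W^*)\,b(A)].
$$
On $\mathcal E$ we have $b>0$, so $-(W-W^*)b\le W^*b\le C\varepsilon|X|b$.

Off $\mathcal E$ we have $|b|\le C|X|$. There we use Lemma A.2(a) to write $W-W^*=W_1+W_2+\Delta_1$, where
$$
W_1=\sum_k\delta_k^2T_k(\Lambda_k\mathbf 1_{\mathcal E^c}-\Lambda_k^*),\qquad W_2=\sum_k\delta_k^2T_k(\Lambda_k\mathbf 1_{\mathcal E}).
$$
By Lemma A.1(c),
$$
|\Lambda_k\mathbf 1_{\mathcal E^c}-\Lambda_k^*|\le CN\big(q_k(a^*/4)+q_k(a^*)\big)|X|/a^* .
$$
Hence $\|W_1\|_2\le C\varepsilon\|X\|_2$. Also $\|\Delta_1\|_2\le C\sqrt N$.

The remaining term satisfies $0\le W_2\le R^2\lambda N$ and $\mathbb EW_2\le CN\,\mathbb E[t(A)^2;\mathcal E]\le C\Xi/a^*$. Since $-b(A)\le CX_+$, inequality (14) gives
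$$
\mathbb E[-W_2b(A);\mathcal E^c]\le C\zeta a^*\,\mathbb EW_2+CN^2\,\mathbb P(X>3\zeta a^*)\le C\zeta\,\Xi+C_\zeta N .
$$

Altogether,
$$
\Xi\le C_\zeta N+C(\varepsilon+\zeta)\,\Xi+C\sqrt{N\Xi},
$$
where $C$ does not depend on $\zeta$. Choosing $\zeta$ small proves $\Xi\le CN$. ∎

**Proof of part (i).** Take $w(s)=(1+s)p^\eta(s)$. By (8), and because $p^\eta$ is decreasing, $(\ln w)'\le1-\chi+O(\varepsilon)\le-c$. Lemma A.4 applies. Since $B(p^*)=0$, equation (4) gives $\ell\le C/\varepsilon$. ∎

For part (ii), we construct a function of the state that drifts away from the fluid solution. Let
$$
\iota=\varepsilon+\max_k|p_k-p_k^*| .
$$
Note that $N\ge\iota^{-3}$, so $N$ is large whenever $\iota$ is small.

**Lemma A.5.** *Let $\chi<1$, and fix $\gamma\in(1,1/\chi)$. There are constants $c_1,n'>0$ and a function $Y$ of the state with $|Y-W|\le\gamma A$ such that, for every static policy with $\iota$ small enough:*

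*(a) if $A>n'\sigma$, then $\mathcal LY\ge c|Y|-CN\iota$ and $\Gamma_Y\ge N/2$;*

*(b) if $A\le n'\sigma$ and $D\le c_1N$, then $\mathcal LY\ge c_1N$.*

*Proof.* By Lemma A.1 and (8), $N-\Lambda\ge N(ct-C\iota)$ in every state. When $A>\sigma$, we also have
$$
\Lambda=N\big(1-\chi mt+O(t^2+\iota)\big),\qquad M=N\big(mt+O(t^2+\iota)\big). \tag{15}
$$

Let $n\ge2$ be a constant, chosen below. Define
$$
\gamma_a=\begin{cases}-1,&a\le n\sigma,\\ \min\{\gamma,\ \ln(a/(n\sigma))-1\},&a>n\sigma,\end{cases}\qquad Y=W-\sum_{a=0}^{A-1}\gamma_a .
$$
For $a>n\sigma$, we have $0\le\gamma_a-\gamma_{a-1}\le2/a\le2t(a)^2$. Substituting $F=N-A-D$ in $\mathcal LY=M-D-\gamma_AF+\gamma_{A-1}\Lambda$ gives
$$
\mathcal LY=I+(\gamma_A-1)D+\gamma_AA,\qquad I:=M-\gamma_A(N-\Lambda)-(\gamma_A-\gamma_{A-1})\Lambda .
$$

If $A\le n\sigma$, then $I\ge N-\Lambda$. If $A>n\sigma$, then (15) gives
$$
I\ge N\big((1-\gamma\chi)mt-Ct^2-C\iota\big),
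$$
where $C$ does not depend on $n$ and $t\le n^{-1/2}$. Choose $n$ large. Then $I\ge N(ct-C\iota)$ in all states. For small $\iota$, we also have $\Lambda\ge N/2$ whenever $A>n\sigma$.

Let $n'=2ne^{\gamma+1}$. If $A>n'\sigma$, then $\gamma_A=\gamma_{A-1}=\gamma$, so $\mathcal LY\ge(\gamma-1)(D+A)-CN\iota$. Also $|Y|\le RD+\gamma A$, and each dispatch raises $Y$ by at least $1$. This proves (a).

If $A\le n'\sigma$, then $t\ge c$ and $A\le CN\iota$. So $\mathcal LY\ge4c_1N-2D-CN\iota$ for some $c_1>0$. This proves (b). ∎

Near the fluid solution, the error $CN\iota$ in (a) can exceed the drift. A test function that is convex in this region lets the variance make up the difference.

**Proof of part (ii).** For $\zeta,h\in(0,1)$, apply Lemma A.2(d) to $Y$ with
$$
\Psi(y)=-\frac{\zeta(y-hN)^2}{2N}.
$$
In case (a) of Lemma A.5,
$$
\mathcal B\ge c|Y|-CN\iota+\tfrac14\zeta hN-C\zeta|Y|-C\zeta^2(hN+|Y|)-C .
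$$
In case (b), $\mathcal B\ge c_1N-C\zeta N-C$. These constants do not depend on $\zeta$ or $h$.

Fix $\zeta$ small, independently of $h$. Then, for each $h$ and all sufficiently small $\iota$, we have $\mathcal B\ge1$ on $\{D\le c_1N\}$. In every state $\mathcal B\ge-CN$. Since $\mathbb E[e^{\Psi(Y)}\mathcal B]=0$,
$$
\mathbb E\,e^{\Psi(Y)}\le CN\,\mathbb E\big[e^{\Psi(Y)};D>c_1N\big]. \tag{16}
$$

We next bound $A$. Fix $h'\in(0,1)$. For $a\ge h'N/2$ and small $\iota$, equation (15) gives $\Lambda(a+1)\ge(1-h'/4)N$, while $N-a\le(1-h'/2)N$. Lemma A.2(c) yields
$$
\mathbb P(A>h'N)\le e^{-c(h')N}. \tag{17}
$$

Let $s=c_1/(4\lambda)$ and $c_2=sc_1/6$. By Lemma A.2(b) and (17), outside an event of probability at most $2e^{-cN}$ we have $D^s\le c_1N/2$ and $\gamma A\le c_2N$. If in addition $D>c_1N$, then $W\ge3c_2N$, and so $Y\ge2c_2N$. For $h\le c_2$, this implies $\Psi(Y)\le-\zeta c_2^2N/2$. Thus (16) gives
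$$
\mathbb E\,e^{\Psi(Y)}\le CNe^{-c_3N},
$$
where $c_3>0$ does not depend on $h$.

Now fix $h\le c_2$ with $2\zeta h^2\le c_3/2$. On $\{|Y|\le hN\}$, we have $\Psi(Y)\ge-c_3N/2$. Hence
$$
\mathbb P(|Y|\le hN)\le CNe^{-c_3N/2}.
$$
Combine this with $|Y|\le RD+\gamma A$ and with (17) for $h'=h/(2\gamma)$. For all sufficiently small $\iota$, we obtain $\mathbb P\big(D\ge hN/(2R)\big)\ge1-e^{-cN}$.

Finally, (12) gives $\ell\ge c\,\mathbb ED-N\varepsilon\ge cN$. ∎

### A.4 Proof of Theorem 4.2

The next lemma says that, on a short scale, only a change of prices can offset the noise in $A$. We also use it for Theorem 5.1. Let
$$
U=N\lambda\langle p-p^*\rangle_A .
$$

**Lemma A.6.** *Consider a sequence of instances and policies with $\rho\to\infty$ and $\ell=o(1/\varepsilon)$. Let $1\le\theta\le C\varepsilon^{-1/2}$, and put $\xi=X\sqrt{\theta/N}$ and $u=U/\sqrt{N\theta}$. Then, for every fixed smooth function $g$ with compact support,*
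$$
\mathbb E\,g'(\xi)=\mathbb E[g(\xi)u]+o(1).
$$

*Proof.* Since $1/\varepsilon\le N^{1/3}$, inequality (13) gives $\mathbb E|X|+\mathbb E|F-F^*|=o(\sqrt N)$. By (12), $\mathbb E|U|\le C\sqrt{N\ell}=o(N)$.

When $\xi$ is in the support of $g$, we have $X=O(\sqrt N)=o(a^*)$. There, Lemma A.1(a) gives $\Lambda=F^*+U+O(|X|)$.

Let $\phi'=g$. By Taylor's formula,
$$
\frac{\mathcal L\phi(\xi)}\theta=g(\xi)\frac{F-\Lambda}{\sqrt{N\theta}}+g'(\xi)\frac{F+\Lambda}{2N}+O\big(\sqrt{\theta/N}\big).
$$
Take expectations, and use the estimates above together with $F^*/N\to1$. ∎

**Proof of part (i).** For the upper bound, take $p_k=\bar p(1+\delta_k)^{-2}$, with $\bar p$ chosen so that $b(a^*)=0$. Lemma A.1(a) gives $\bar p=p_0+O(\varepsilon)$. Lemma A.4, with $w(s)=\bar p/(1+s)$, gives $\mathbb EG(A)\le C/\varepsilon$.

Also $B_k\le C(p_k-p_k^*)^2\le C(\varepsilon^2+\delta_k^2)$. By (4) and (11),
$$
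\ell\le C\big(N\varepsilon^2+\mathbb EG(A)\big)\le CN\varepsilon^2 .
$$

For the lower bound, suppose that some sequence of static policies has $\rho\to\infty$ and $\ell=o(1/\varepsilon)$. Use Lemma A.6 with $\theta=1$. By (13), $\mathbb E|\xi|\to0$. By (12), there is then a value $a_1$ with $|a_1-a^*|\le\sqrt N$ and $\langle(p-p^*)^2\rangle_{a_1}\le C\ell/N$.

Because the policy is static, $U$ is a smooth function of $a$. For $|a-a^*|\le a^*/4$, Lemma A.1(d) gives
$$
|U'(a)|\le C\sqrt{N\ell}/a^*\le C\sqrt{\ell\varepsilon/\sigma}=o(1).
$$
Hence $u=u_0+o(1)$ on the support of $g$, where $u_0=U(a^*)/\sqrt N$ is deterministic. Lemma A.6 becomes
$$
g'(0)=u_0\big(g(0)+o(1)\big)+o(1).
$$
A function with $g(0)=1$ and $g'(0)=0$ shows that $u_0\to0$. A function with $g'(0)=1$ then gives a contradiction. ∎

**Proof of part (ii).** If $\max_k|p_k-p_k^*|\le c$, apply Theorem 4.1(ii). Otherwise, some class $k$ has $B_k\ge c$.

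For $a^*/2\le a\le N$, the ratio $a/\sigma$ lies in $[c\rho^{2/3},\rho]$. So $q_k(a)$ is bounded below by a positive number depending only on $\rho$, $K$ and the primitives. For $a<a^*/2$, we have $G(a)\ge cN\varepsilon$. Thus $G(a)+N\lambda q_k(a)B_k\ge c(\rho,K)N$ for all $a$, and (4) completes the proof. ∎

For part (iii), we show that a static policy with small loss has nearly the same drift as $p^*$ above $a^*/2$. Under the stated condition, that drift already makes a neighborhood of $a^*$ unlikely.

**Proof of part (iii).** Suppose that some sequence of static policies has $\rho\to\infty$ and $\ell=o(N\varepsilon^2)$. By (13), $A/a^*\to1$ in probability. By (12), some $a_1=(1+o(1))a^*$ has $\langle(p-p^*)^2\rangle_{a_1}=o(\varepsilon^2)$.

Let $y$ range over a compact subset of $(1/2,\infty)$. By Lemma A.1(d), replacing $p$ by $p^*$ changes $b(ya^*)$ and $\Lambda(ya^*)$ by $o(a^*)$. Now apply Lemma A.1(a), using $b(a^*,p^*)=0$ and
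$$
Nm\,t(a^*)=(2+o(1))\,a^*\eta_0/(\kappa+\eta_0).
$$
Uniformly in $y$, we get $\Lambda(ya^*)=N+o(N)$ and
$$
b(ya^*)=a^*\big(f(y)+o(1)\big),\qquad f(y):=1-y-2J\big(y^{-1/2}-1\big). \tag{18}
$$

Direct integration gives
$$
\int_y^1f=(1-\sqrt y)^2\Big(\tfrac12(1+\sqrt y)^2-2J\Big).
$$
The hypothesis is $J>(1+2^{-1/2})^2/4$. So there are $y_1\in(1/2,1)$ and $h>0$ with $\int_{y_1}^1(f+h)<0$.

Let $\psi(y)=-\int_1^y(f+h)$. Then $\psi(y_1)<0$, $\psi(1)=0$ and $\psi'(1)=-h$. Choose $y_2>1$ with $\psi(y_2)<0$. Extend $\psi$ from $[y_1,y_2]$ to a function on $\mathbb R$ with bounded $C^2$ norm, such that $\psi\le-2h'$ off $[y_1,y_2]$ for some $h'>0$.

Let $s=\varepsilon^{3/4}$ and $L=(a^*)^2/N\asymp N\varepsilon^2$. Apply Lemma A.2(d) to $Y=A-W^s$ with $\Psi(y)=L\psi(y/a^*)$. Here $\Psi'=O(\varepsilon)$ and $\Psi''=O(1/N)$. Consider the event
$$
\mathcal G=\{D^s\le2\lambda Ns,\ \ y_1\le Y/a^*\le y_2\}.
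$$
On $\mathcal G$ we have $W^s=o(a^*)$. By (7), (18) and $F=N-A-D$,
$$
\mathcal LY=a^*f(Y/a^*)-(D-D^s)+o(a^*),\qquad \Gamma_Y=2N-(D-D^s)+o(N).
$$
Therefore, on $\mathcal G$,
$$
\mathcal B=a^*(f+\psi')(Y/a^*)-(1+O(\varepsilon))(D-D^s)+o(a^*)\le-ha^*/2 .
$$
In every state $\mathcal B\le CN$. Using $\mathbb E[e^{\Psi(Y)}\mathcal B]=0$ and Lemma A.2(b), we obtain
$$
a^*\,\mathbb E[e^{\Psi(Y)};\mathcal G]\le CN\big(e^{-2h'L}+e^{CL-\lambda Ns/3}\big)\le CNe^{-2h'L},
$$
where the last step uses $L=o(Ns)$.

On the other hand, $Y/a^*\to1$ in probability. So, with probability tending to one, $\mathcal G$ holds and $\Psi(Y)\ge-h'L$. It follows that $e^{h'L}\le C/\varepsilon\le CL$. This is impossible, because $L\ge c/\varepsilon\to\infty$. ∎

### A.5 Proof of Theorem 5.1

Write $\theta=\theta_*$. The definitions of $C_*$ and $\theta_*$ give
$$
\frac{QN}\theta=(1+o(1))\frac{\ell_*}2,\qquad \frac{|r''(p_0)|\,\theta}\lambda=\ell_* . \tag{19}
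$$

**Lower bound.** It suffices to consider a sequence of policies with $\ell\le\ell_*$. Lemma A.6 then applies. Fix $n\ge1$, and choose a smooth $g$ with compact support such that $g(x)=x$ on $[-n,n]$, $|g(x)|\le|x|$ and $|g'|\le1$.

By (10) and (19), uniformly over the states,
$$
G(A)\ge\ell_*\big(g(\xi)^2/2-o(1)\big).
$$
Expanding the convex conjugate of $B_k$ at zero gives, for $|z|\le1$ and every $p_k$,
$$
B_k(p)\ge z(p_k-p_k^*)-\frac{z^2}{2|r''(p_k^*)|}-C|z|^3 .
$$
Take $z=\ell_*g(\xi)/\sqrt{N\theta}=o(1)$. Where $g(\xi)\ne0$, Lemma A.1(a) gives $\langle1/|r''(p^*)|\rangle_A=1/|r''(p_0)|+O(\varepsilon)$. With (19), this yields
$$
N\lambda\langle B(p)\rangle_A\ge\ell_*\big(g(\xi)u-g(\xi)^2/2-o(1)\big).
$$

Add the two bounds, and apply (4) and Lemma A.6:
$$
\ell/\ell_*\ge\mathbb E\,g'(\xi)-o(1)\ge1-2\,\mathbb P(|\xi|>n)-o(1).
$$
By (11), for large $\rho$ we have $G(A)\ge cn^2\ell_*$ on $\{|\xi|>n\}$. Hence $\mathbb P(|\xi|>n)\le C/n^2$. Letting $\rho\to\infty$ and then $n\to\infty$ proves $\ell\ge(1-o(1))\ell_*$.

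**Upper bound.** Consider policy (5). Constants may now depend on $\zeta$. Let $\mathcal E=\{X\le-\zeta a^*\}$. No car is dispatched on $\mathcal E$, so $X>-\zeta a^*-1$ in steady state. In particular, $A\ge a^*/2$ and $\mathbb ED\le CN\varepsilon$.

*Step 1: the upper tail.* Off $\mathcal E$,
$$
\Lambda-F^*=\theta\min\{X,a^*\}\langle1\rangle_A+N\lambda\big(\langle p^*\rangle_A-\langle p^*\rangle_{a^*}\big). \tag{20}
$$
Here $\langle1\rangle_A=1-o(1)$, and the last term has the sign of $X$ by Lemma A.1(b).

Since $\theta\to\infty$ and $F^*=N-O(a^*)$, we get $\Lambda\ge N+\theta a^*/4$ when $X\ge a^*/2$. Lemma A.2(c) gives
$$
\mathbb P(X>a^*)\le e^{-c\theta(a^*)^2/N}\le e^{-c\sqrt N}.
$$

*Step 2: the variance.* By Lemma A.1(c), both on and off $\mathcal E$,
$$
|\Lambda_k-\Lambda_k^*|\le CN\big(q_k(a^*/4)+q_k(a^*)\big)|X|/a^* .
$$
Lemma A.2(a) therefore gives
$$
\|F-F^*\|_2\le C\|X\|_2+C\sqrt{N\varepsilon}.
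$$

The product $X(\Lambda-F^*)$ is always nonnegative. When $X\le a^*$, it is at least $(1-o(1))\theta X^2$. This follows from (20) off $\mathcal E$, and from $\theta a^*=o(F^*)$ on $\mathcal E$.

The identity $\mathbb E\mathcal LX^2=0$ gives $\mathbb E[X(\Lambda-F)]=\mathbb EF\le N$. With Step 1, we obtain
$$
(1-o(1))\,\theta\,\mathbb EX^2\le N+o(1)+\|X\|_2\|F-F^*\|_2 .
$$
Since $\theta\to\infty$ and $\varepsilon\le C/\theta$, it follows that
$$
\mathbb EX^2\le(1+o(1))N/\theta,\qquad \mathbb E(F-F^*)^2\le CN/\theta. \tag{21}
$$

*Step 3: the cutoff is rarely used.* Let $H=(-X-\zeta a^*/2)_+$. Then
$$
\mathcal LH^2\le-2H(F^*-\Lambda)+2H|F-F^*|+CN\,\mathbf 1\{X\le-\zeta a^*/3\}.
$$
When $H>0$, we have $F^*-\Lambda\ge\theta H/2$. On $\mathcal E$, we also have $F^*-\Lambda=F^*$. Hence
$$
H(F^*-\Lambda)\ge\theta H^2/4+cNa^*\mathbf 1_{\mathcal E}.
$$
Moreover, $H|F-F^*|\le\theta H^2/4+(F-F^*)^2/\theta$.

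Take expectations, and use (21) and Chebyshev's inequality. This gives
$$
N\,\mathbb P(\mathcal E)\le\frac{CN}{\theta^2a^*}+\frac{CN^2}{\theta(a^*)^3}\le C .
$$

*Step 4: the loss.* By (10),
$$
\mathbb EG(A)\le\big((1-\zeta)^{-5/2}+o(1)\big)\,Q\,\mathbb EX^2 .
$$
Off $\mathcal E$, all the differences $p_k-p_k^*$ are $o(1)$. Taylor's formula and Lemma A.1(a) therefore give
$$
N\lambda\,\mathbb E\langle B(p)\rangle_A\le(1+o(1))\frac{|r''(p_0)|\,\theta^2}{2N\lambda}\,\mathbb EX^2+CN\,\mathbb P(\mathcal E).
$$
Substituting (19), (21) and Step 3 into (4) yields $\ell\le\big((1-\zeta)^{-5/2}+o(1)\big)\ell_*$. Since $\zeta$ can be taken arbitrarily small, this matches the lower bound. ∎
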